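# On the Number of Eigenvectors Needed to Accelerate GMRES for a Convection-Diffusion Model Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider GMRES with exact invariant-subspace deflation for the central-difference discretization of $-\Delta u+\alpha(u_x+u_y)$ on an $n\times n$ grid, with Dirichlet conditions and $0<\alpha\le n+1$. Such deflation is known never to increase the residual norm. We determine how much it can gain.

Suppose that the best $k$ of the $n^2$ separable eigenvectors are deflated, where $1\le k\le(1-\delta)n^2$. Up to constants depending only on $\delta$, the worst-case number of iterations needed to halve the residual is then

$$\frac{n}{a\log\big(1+a^{-1}e^{\pi^2\sqrt k/(2a)}\big)},\qquad a=(n+1)\operatorname{artanh}\frac{\alpha}{2(n+1)}\approx\frac\alpha2 .$$

For arbitrary invariant subspaces of dimension $k\le n^2/12$, the lower bound holds with $6k$ in place of $k$. In this range, no invariant subspace of dimension $O(\alpha^2)$ improves on the order $n$ of undeflated GMRES. In contrast, for $\alpha\ge1$, about $\alpha^2$ eigenvectors of the Laplacian reduce the count to $O(n/\alpha)$.

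## 1 Introduction

Let GMRES be applied to a nonsingular linear system

$$Ax=b,\qquad A\in\mathbb C^{N\times N}. \tag{1}$$

A common way to accelerate it is to project a subspace out of the problem. The resulting method is deflated GMRES (D-GMRES). Many practical variants try to approximate an invariant subspace of $A$, so it is natural to ask what an exact one would achieve.

Yeung, Tang, and Vuik [17] proved that, with an exact invariant subspace, D-GMRES does not break down and never has a larger residual than GMRES. They also proved that enlarging the subspace cannot increase the residual. Their experiments use the equation

$$-u_{xx}-u_{yy}+\alpha(u_x+u_y)=f \tag{2}$$

on the unit square, with an optional reaction term. On a $20\times20$ grid, ten eigenvectors save 36% of the iterations for $\alpha=0$, but only 16% for $\alpha=20$. They relate this decline to a growing condition number in their upper bound. An upper bound, however, cannot tell whether more eigenvectors, or better chosen ones, would restore the gain.

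We answer this question for (2) on an $n\times n$ grid with $0<\alpha\le n+1$, in exact arithmetic and for the worst initial residual. With $a\approx\alpha/2$ as in the abstract and $1\le k\le(1-\delta)n^2$, the best choice of $k$ separable eigenvectors gives the following counts.

| Number of eigenvectors | Order of the iteration count |
|---|---|
| $\sqrt k=O(a)$ | $n$ |
| $\sqrt k\le(2/\pi^2)\,a\log a$ | $n\,e^{-\pi^2\sqrt k/(2a)}$ |
| $\sqrt k\ge(4/\pi^2)\,a\log a$ | $n/\sqrt k$ |

The formula in the abstract also covers the range between the last two rows. If $\alpha/n$ is fixed, then deflating any 99% of these eigenvectors still leaves a count of order $n$.

Later theory includes a general framework for deflation and augmentation [5] and field-of-values upper bounds that lead to other deflation spaces [14]. For stationary two-level methods, spectral coarse spaces need not be optimal [1]. Specially constructed matrices show that eigenvalues alone do not determine GMRES convergence [6]. For convection-diffusion problems, the nonnormality is studied in [10], and the initial slow phase of undeflated GMRES in [4, 7]. We know of no earlier lower bound for this problem that covers every choice of eigenvectors and has a matching upper bound.

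Our lower bound comes from the fact that an invariant subspace of moderate dimension is almost invisible near the inflow corner. A one-dimensional counterpart is known in physics, where the diagonal of the orthogonal projector onto a span of eigenvectors is the density of free fermions in the Hatano–Nelson model. Its accumulation at one boundary is described in [3, 8, 13]. Here we need a two-dimensional estimate, uniform over all sets of eigenvectors and with the correct exponent. It is an uncertainty principle in the spirit of [9], and we prove it by interpolation and a harmonic-measure argument.

The paper is organized as follows. Section 2 defines the matrix and the parameters. Section 3 describes D-GMRES and gives criteria for slow and fast convergence. The lower bounds are proved in Section 4, and the matching upper bound in Section 5. Section 6 examines two other choices of deflation vectors, and Section 7 contains the conclusions.

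## 2 Problem Definition

Let $M=n+1$, $N=n^2$, $\mathcal G=\{1,\dots,n\}^2$, and $\gamma=\alpha/(2M)$. Vectors in $\mathbb C^N$ are functions on $\mathcal G$, extended by zero. Central differences for (2) with homogeneous Dirichlet conditions give, after scaling by $M^{-2}$,

$$A=T\otimes I+I\otimes T,\qquad (Tu)_i=-(1+\gamma)u_{i-1}+2u_i-(1-\gamma)u_{i+1}. \tag{3}$$

The following assumption holds throughout. It includes all nonzero values of $\alpha$ used in [17].

**Assumption 2.1** *We have $0<\alpha\le n+1$, that is, $0<\gamma\le1/2$.*

Set $a=M\operatorname{artanh}\gamma$, so that $\gamma\le a/M\le1.1\gamma\le0.55$. For $(p,q)\in\mathcal G$, the eigenvectors and eigenvalues of $A$ are

$$v_{pq}(i,j)=e^{a(i+j)/M}s_{pq}(i,j),\qquad s_{pq}(i,j)=\sin\frac{\pi pi}M\sin\frac{\pi qj}M,$$

$$\lambda_{pq}=4-2\sqrt{1-\gamma^2}\Big(\cos\frac{\pi p}M+\cos\frac{\pi q}M\Big).$$

For $\Lambda\subseteq\mathcal G$, we call $\mathcal Z_\Lambda=\operatorname{span}\{v_{pq}:(p,q)\in\Lambda\}$ a *modal subspace*. Every sum of eigenspaces is modal. Other invariant subspaces exist only because $A$ has multiple eigenvalues.

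For real $K\ge1$, define

$$\eta=\frac{\pi^2}{2a},\qquad \sigma(K)=ae^{-\eta K},\qquad \Phi(K)=a\log\Big(1+\frac1{\sigma(K)}\Big).$$

Elementary estimates of the logarithm give $0<\Phi'\le\pi^2/2$ and

$$\log2\le\Phi(K)\le\min\{a/\sigma(K),\,6K\}. \tag{4}$$

For any $a_0\ge1$, they also give

$$\Phi(K)\ge\frac a{2\sigma(K)}\ \text{ if }\sigma(K)\ge1,\qquad \Phi(K)\ge\frac{\pi^2K}{2a_0}\ \text{ if }a\le a_0. \tag{5}$$

We write $\|\cdot\|$ for the Euclidean norm and $\langle x,y\rangle=y^Hx$. Let $H$ be the five-point Laplacian, which is (3) with $\gamma=0$. Then $\|\nabla w\|^2\equiv\langle Hw,w\rangle$ is the sum of $|w(x)-w(y)|^2$ over the edges of $\mathbb Z^2$. The vectors $(2/M)s_{pq}$ are orthonormal eigenvectors of $H$, with eigenvalues

$$4\sin^2\frac{\pi p}{2M}+4\sin^2\frac{\pi q}{2M}\ge\frac{p^2+q^2}{M^2}. \tag{6}$$

The letters $c$ and $C$ denote positive constants that may change from line to line. In statements involving a parameter $\delta\in(0,1)$ they may depend on $\delta$. They never depend on $n$, $\alpha$, or the deflation subspace.

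## 3 Deflated GMRES

Let the columns of $Z$ be a basis of a proper subspace $\mathcal Z\subset\mathbb C^N$. The Hermitian part of $A$ is $H$, so $Z^HAZ$ is nonsingular. As in [17], D-GMRES is GMRES applied to

$$PAx=Pb,\qquad P=I-AZ(Z^HAZ)^{-1}Z^H.$$

Let $\mathcal P_m^1$ be the set of polynomials $p$ of degree at most $m$ with $p(0)=1$. With $r_0=b-Ax_0$, the residuals satisfy $\|r_m^D\|=\min_{p\in\mathcal P_m^1}\|p(PA)Pr_0\|$. We study the iteration count

$$m(\mathcal Z)=\min\{m:\ \|r_m^D\|\le\tfrac12\|r_0^D\|\text{ for every }r_0\}\ \ge1.$$

Let $\Pi$ be the orthogonal projector onto $\mathcal Z$. If $\mathcal Z$ is $A$-invariant, then $P=I-\Pi$ and $PAP=PA$ [17, Lemma 4.1]. Hence

$$\|r_m^D\|=\min_{p\in\mathcal P_m^1}\|(I-\Pi)p(A)r_0\|. \tag{7}$$

**Remark 3.1** Repeated halving shows that the worst-case count for a tolerance $\varepsilon\le1/2$ lies between $m(\mathcal Z)$ and $m(\mathcal Z)\lceil\log_2(1/\varepsilon)\rceil$. For invariant $\mathcal Z$, it suffices to consider $r_0\perp\mathcal Z$. Therefore (7) gives $m(\mathcal Z_2)\le m(\mathcal Z_1)$ for invariant subspaces $\mathcal Z_1\subseteq\mathcal Z_2$.

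The criterion for slow convergence uses the familiar fact that a product with $A$ moves information by one grid point (cf. [4, 7]).

**Lemma 3.2** *Let $\mathcal Z$ be $A$-invariant, and let $Q\subseteq\mathcal G$ be an $L\times L$ square. If $\|\Pi x\|^2\le\frac12\|x\|^2$ for all $x$ supported in $Q$, then $m(\mathcal Z)\ge L/14$.*

*Proof.* Let $m<L/14$, and let $Q_j$ be $Q$ without its $j$ outer layers. Take $r_0$ to be the indicator of $Q_m$. The entries of the stencil sum to zero, so $A^jr_0$ vanishes on $Q_{m+j}$ for $j\ge1$. Thus, for $p\in\mathcal P^1_m$, the vector $p(A)r_0$ is supported in $Q$ and equals $1$ on $Q_{2m}$. By (7),

$$\|r_m^D\|\ge(L-4m)/\sqrt2>L/2\ge\|r_0^D\|/2.\qquad\blacksquare$$

The criterion for fast convergence is a form of the Chebyshev bound for ellipses [12]. We use the Crouzeix–Palencia theorem [2]: for any operator $B$ on a finite-dimensional inner-product space, $\|p(B)\|\le(1+\sqrt2)\max|p|$, the maximum being taken over the field of values of $B$.

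**Lemma 3.3** *Let $0<\mu\le\nu^2\le C_0$. Suppose that the field of values of $B$ lies in*

$$\{x+\mathrm iy:\ \mu\le x\le C_0,\ y^2\le\nu^2x\}.$$

*Then, for every $m$, there is a real $p\in\mathcal P_m^1$ with $\|p(B)\|\le5e^{-cm\mu/\nu}$, where $c$ depends only on $C_0$.*

*Proof.* Consider the ellipse with center $R+\mu/2$ and semi-axes $R=3C_0$ and $R'=\nu\sqrt{2R}<R$. For a point of the given set, $x'=x-\mu/2$ lies in $[x/2,R]$. Hence

$$y^2\le2\nu^2x'\le R'^2(2Rx'-x'^2)/R^2,$$

so the point lies in the ellipse. On the ellipse, the associated Chebyshev polynomial, normalized at $0$, is bounded by

$$2\bigg(\frac{R+R'}{R+\sqrt{R'^2+R\mu}}\bigg)^m.$$

Since $R'^2+R\mu\le3R\nu^2$, we have $\sqrt{R'^2+R\mu}-R'\ge c\mu/\nu$. As $\mu/\nu\le\sqrt{C_0}$, the claim follows. ∎

## 4 Lower Bounds on the Number of Iterations

In this section, we find a square as in Lemma 3.2 for every modal subspace. The sine transform of $e^{-a(i+j)/M}z(i,j)$ can be bounded on a product of complex strips. If $z\in\mathcal Z_\Lambda$, this transform also has many zeros. We first show that these two facts force it to be small.

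### 4.1 Analytic Functions with Many Lattice Zeros

For $\zeta\in\mathbb C^2$, let $\Delta(\zeta)=\pi/2-\max\{|\operatorname{Im}\zeta_1|,|\operatorname{Im}\zeta_2|\}$.

**Lemma 4.1** *Let $f$ be holomorphic on $\{\Delta>0\}$ with $|f|\le1/\Delta$. Let $\mathcal B\subset\mathbb Z^2$ be an $\ell\times\ell$ square with $\eta\ell\le1/10$, and let $0<\theta\le1$. Suppose that $f(\eta t)=0$ for at least $\theta\ell^2$ points $t\in\mathcal B$. Then, for $\zeta\in\mathbb R^2$ and $\zeta^0\in\eta\mathcal B$,*

$$|f(\zeta)|\le6\exp\Big(-\frac{\eta\theta^2\ell^2}{480}e^{-R}\Big),\qquad R=\|\zeta-\zeta^0\|_\infty.$$

*Proof.* We begin with an interpolation estimate. Let $I$ be a real interval of length $0.2$. Suppose that $g$ is holomorphic, with $|g|\le2$, on the closed unit disk about the midpoint of $I$. If $x_1<\dots<x_s$ are points of $I$ with gaps at least $d$, then

$$\max_I|g|\le e^{0.4/d}\max_j|g(x_j)|+3\cdot4^{-s}. \tag{8}$$

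Indeed, Hermite's formula bounds the interpolation error by $(2/0.9)(0.2/0.9)^s$. The Lebesgue constant is at most

$$\sum_{j=1}^s\frac{(0.2/d)^{s-1}}{(j-1)!\,(s-j)!}=\frac{(0.4/d)^{s-1}}{(s-1)!}\le e^{0.4/d}.$$

Let $I_1\times I_2$ be the real square of side $0.2$ centered at $\zeta^0$. It contains $\eta\mathcal B$. Since $\pi/2-1>1/2$, estimate (8) applies to $f$ in either variable when the other is real.

At least $\theta\ell/2$ rows of $\mathcal B$ contain at least $\theta\ell/2$ zeros each. On each such row, (8) gives $|f|\le3\cdot2^{-\theta\ell}$ for all $\zeta_1\in I_1$. Starting with the first, keep every $l$-th of these rows, where $l=\lceil2/(\eta\theta\ell)\rceil\le3/(\eta\theta\ell)$. This leaves at least $E\equiv\eta\theta^2\ell^2/6$ rows, whose $\zeta_2$-coordinates are at least $2/(\theta\ell)$ apart. Now apply (8) in the second variable. As $E\le\theta\ell/60$, we obtain

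$$|f|\le3e^{0.2\theta\ell}2^{-\theta\ell}+3\cdot4^{-E}\le6e^{-E}\quad\text{on }I_1\times I_2. \tag{9}$$

Next, we carry (9) to $\zeta$ along a complex line. Write $\zeta^0=\zeta+Rv$ with $v$ real and $\|v\|_\infty=1$, and set $\psi(w)=w-\tanh(w/2)$. For $w=x+\mathrm iy$ with $0\le y<\pi/2$, we have

$$\operatorname{Im}\psi=y-\frac{\sin y}{\cosh x+\cos y}\ge0,\qquad \frac\pi2-\operatorname{Im}\psi\ge\frac{\pi/2-y+\sin y}{2\cosh x}\ge\frac1{2\cosh x}.$$

The case $y<0$ is symmetric. Moreover, $|\cosh(w/2)|^2\ge\frac12\cosh x$. Therefore

$$F(w)=\frac{f(\zeta+\psi(w)v)}{6\cosh^2(w/2)}$$

is holomorphic on the strip $|\operatorname{Im}w|<\pi/2$, with $|F|\le1$.

On the real axis, $\frac12\le\psi'\le1$ and $|\psi(x)-x|\le1$. So the real interval $J=\psi^{-1}([R,R+0.1])$ has length at least $0.1$ and lies in $[0,R+1.1]$. By (9), $|F|\le e^{-E}$ on $J$. Consider the Green potential

$$U(w)=\int_J\log\Big|\coth\frac{w-x}2\Big|\,dx.$$

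It is continuous in the strip and harmonic off $J$, and it tends to zero at the boundary and at infinity. It is bounded by $\int_{\mathbb R}\log\coth(|x|/2)\,dx=\pi^2/2<5$. The maximum principle gives $\log|F|\le-EU/5$. Finally,

$$U(0)\ge\int_J2e^{-x}\,dx\ge e^{-R}/16,$$

and $f(\zeta)=6F(0)$. ∎

### 4.2 The Projector near the Inflow Corner

Let $\omega(i,j)\ge0$ denote the diagonal entry of $\Pi$ at the grid point $(i,j)$.

**Proposition 4.2** *Let $\mathcal Z=\mathcal Z_\Lambda$, where $|\Lambda|\le K^2$ and $1\le K^2\le(1-\delta)N$. Suppose that $a\ge100/\delta$, and write $\sigma=\sigma(K)$. There is a constant $c_1\in(0,1]$, depending only on $\delta$, such that*

$$\tau\equiv\sum_{(i,j)\in\mathcal G}\omega(i,j)e^{-2a(i+j)/M}\le\begin{cases}Ce^{-c_1\sigma},&\sigma\ge1,\\ C\log^2(1+1/\sigma),&\sigma<1.\end{cases}$$

*Proof. Step 1: the transform.* For a unit vector $z\in\mathcal Z_\Lambda$, set

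$$f_z(\zeta)=\frac aM\sum_{i,j}z(i,j)e^{-a(i+j)/M}\sin\frac{\pi\zeta_1i}{\eta M}\sin\frac{\pi\zeta_2j}{\eta M}.$$

If $\Delta=\Delta(\zeta)>0$, then

$$\sum_ie^{-2ai/M}\Big|\sin\frac{\pi\zeta_1i}{\eta M}\Big|^2\le\sum_{i\ge1}e^{-4a\Delta i/(\pi M)}\le\frac{\pi M}{4a\Delta},$$

and the same holds for $\zeta_2$. Hence $|f_z|\le1/\Delta$ by the Cauchy–Schwarz inequality.

The function $t\mapsto f_z(\eta t)$ is odd and $2M$-periodic in each variable. By orthogonality of the $s_{pq}$, it vanishes at all points of $\mathbb Z^2$ outside

$$\widetilde\Lambda=\{(\pm p,\pm q):(p,q)\in\Lambda\}+2M\mathbb Z^2.$$

Modulo $2M$, the set $\widetilde\Lambda$ has at most $4K^2$ points. Let $\{z_l\}$ be an orthonormal basis of $\mathcal Z_\Lambda$. Then $\omega=\sum_l|z_l|^2$, and Parseval's identity yields

$$\tau=\frac4{a^2}\sum_{t\in\Lambda}\sum_l|f_{z_l}(\eta t)|^2=\frac4{a^2}\sum_{t\in\Lambda}\ \max_{z\in\mathcal Z_\Lambda,\,\|z\|=1}|f_z(\eta t)|^2. \tag{10}$$

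*Step 2: few points lie deep inside $\widetilde\Lambda$.* Set $\ell=\lfloor\delta a/50\rfloor$ and $J_0=\lceil K/\ell\rceil+2$. Since $K\le(1-\delta/2)M$ and $a\le0.55M$, we have

$$\ell\ge\frac{\delta a}{100},\qquad\frac\delta{25}\le\eta\ell\le\frac1{10},\qquad \rho_0\equiv J_0\ell\le K+3\ell\le\Big(1-\frac\delta4\Big)M. \tag{11}$$

For $1\le J\le J_0$, let $S(t,J)=t+\{-J\ell,\dots,J\ell-1\}^2$. The points of this square are distinct modulo $2M$. Call $t\in\Lambda$ *$J$-deep* if fewer than $8J\ell^2$ points of $S(t,J)$ lie outside $\widetilde\Lambda$. For $J\le0$, call every point of $\Lambda$ $J$-deep.

No point is $J_0$-deep, because $4J_0^2\ell^2-8J_0\ell^2\ge4K^2$. We claim that

$$\text{for each }j\ge1,\text{ at most }(ja)^2\text{ points are }(J_0-j)\text{-deep}. \tag{12}$$

Put $\rho=(J_0-j)\ell$. If $\rho_0\le28j\ell/\delta$, then $|\Lambda|\le\rho_0^2\le(ja)^2$, and (12) holds. Otherwise, $2\rho>\rho_0>28j\ell/\delta$. Take two $(J_0-j)$-deep points at distance $d<M$ in the maximum norm. Modulo $2M$, the union of their squares has at least

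$$4\rho^2+2\rho\min\{d,\,2\rho,\,2M-2\rho\}\ge4\rho^2+\delta\rho\min\{d,2\rho\}$$

points, where we used $2M-2\rho\ge\delta M/2$. Fewer than $16\rho\ell$ of them lie outside $\widetilde\Lambda$, and at most $4\rho_0^2$ lie in it. Thus

$$\delta\rho\min\{d,2\rho\}\le4(\rho_0^2-\rho^2)+16\rho\ell\le28j\ell\rho.$$

It follows that $d\le28j\ell/\delta\le0.56ja$. The number of such points is therefore at most $(0.56ja+1)^2$, which proves (12).

*Step 3: the transform is small at the other points.* Suppose that $t\in\Lambda$ is not $J$-deep, where $J=J_0-j\ge1$. Divide $S(t,J)$ into $\ell\times\ell$ blocks. Group them into concentric rings, numbered $\nu=0,\dots,J-1$ from the outside. Ring $\nu$ has fewer than $8J$ blocks, and its points are within distance $(J-\nu)\ell$ of $t$.

The numbers $\theta_\nu=(1-e^{-\eta\ell/2})e^{-\eta\ell\nu/2}$ have sum at most $1$. Hence some block in some ring $\nu$ contains at least $\theta_\nu\ell^2$ points outside $\widetilde\Lambda$. Apply Lemma 4.1 to this block. The product $\theta_\nu^2e^{-\eta(J-\nu)\ell}=\theta_0^2e^{-\eta J\ell}$ does not depend on $\nu$. Using (11), we find

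$$|f_z(\eta t)|^2\le36\exp\Big(-\frac{\eta\ell^2\theta_0^2}{240}e^{-\eta J\ell}\Big)\le36\exp\big(-c_1\sigma e^{\delta j/25}\big). \tag{13}$$

*Step 4: summation.* For $t\in\Lambda$, let $j(t)$ be the largest $j\ge0$ such that $t$ is not $(J_0-j)$-deep. A point with $j(t)\le j$ is $(J_0-j-1)$-deep, so there are at most $(j+1)^2a^2$ such points. If $\sigma\ge1$, then (10) and (13) give

$$\tau\le144\sum_{j\ge0}(j+1)^2\exp\big(-c_1\sigma e^{\delta j/25}\big)\le Ce^{-c_1\sigma}.$$

If $\sigma<1$, put $j_0=\lceil(25/\delta)\log(1/\sigma)\rceil$ and count the points with $j(t)\le j_0$ together. Then

$$\tau\le144\Big[(j_0+1)^2+\sum_{l\ge1}(j_0+l+1)^2\exp\big(-c_1e^{\delta l/25}\big)\Big]\le C\log^2(1+1/\sigma).\qquad\blacksquare$$

The next result removes the weight and the restriction on $a$.

**Corollary 4.3** *Let $\mathcal Z=\mathcal Z_\Lambda$, where $|\Lambda|\le K^2$ and $1\le K^2\le(1-\delta)N$. There are integers $0\le L\le n$ and $D\ge1$ such that*

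$$\sum_{i,j\le L}\omega(i,j)\le\frac{D^2}{16}\qquad\text{and}\qquad\frac{L+1}D\ge\frac{cn}{\Phi(K)}.$$

*Proof.* If $a<100/\delta$, take $L=n$ and $D=\lceil4K\rceil$. The sum equals $|\Lambda|$, and (5) gives the second inequality.

Now let $a\ge100/\delta$. The sum is at most $e^{4aL/M}\tau$. If $\sigma$ exceeds a sufficiently large constant, take $L=\lfloor c_1\sigma M/(8a)\rfloor$ and $D=1$. Then

$$\sum_{i,j\le L}\omega(i,j)\le Ce^{-c_1\sigma/2}\le\frac1{16}, \tag{14}$$

and (5) again gives the second inequality. For the remaining values of $\sigma$, the quantity $\log(1+1/\sigma)$ is bounded away from zero. Take $L=\lfloor M/a\rfloor$ and $D=\lceil C\log(1+1/\sigma)\rceil$ with $C$ large. ∎

### 4.3 Modal and General Invariant Subspaces

The corner in Corollary 4.3 contains $D^2$ disjoint squares of side $\lfloor L/D\rfloor$, which may be empty. On one of them, the sum of $\omega$ is at most $1/16$. This sum is the trace of the corresponding principal submatrix of $\Pi$, so it bounds the norm of that submatrix. By Lemma 3.2,

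$$m(\mathcal Z_\Lambda)\ge\max\Big\{1,\frac{\lfloor L/D\rfloor}{14}\Big\}\ge\frac{L+1}{15D}. \tag{15}$$

This proves the main lower bound.

**Theorem 4.4** *Let Assumption 2.1 hold, and let $1\le k\le(1-\delta)N$. For every $\Lambda\subseteq\mathcal G$ with $|\Lambda|\le k$,*

$$m(\mathcal Z_\Lambda)\ge\frac{cn}{\Phi(\sqrt k)},$$

*where $c>0$ depends only on $\delta$.*

For subspaces that are not modal, we use a theorem of Xie, Zhao, and Zhao [16]. It states that every nonzero adjacency eigenvalue of a square two-dimensional discrete torus has multiplicity at most $24$. For the torus of side $2M$, these eigenvalues are $2\cos(\pi p/M)+2\cos(\pi q/M)$, with $p,q$ taken modulo $2M$. Each point of $\mathcal G$ accounts for four pairs $(\pm p,\pm q)$. Hence every eigenvalue of $A$ other than $4$ has multiplicity at most $6$.

**Theorem 4.5** *Let Assumption 2.1 hold, and let $1\le k\le N/12$. Every $A$-invariant subspace $\mathcal Z$ of dimension at most $k$ satisfies*

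$$m(\mathcal Z)\ge\frac{cn}{\Phi(\sqrt{6k})}\ge cn\,e^{-\pi^2\sqrt{6k}/\alpha},$$

*where $c>0$ is an absolute constant.*

*Proof.* Since $A$ is diagonalizable, $\mathcal Z$ lies in a sum of at most $k$ eigenspaces. Omit the eigenspace of $4$, if it occurs, and call the remaining sum $\mathcal Z_\Lambda$. Then $|\Lambda|\le6k$ and $(I-A/4)\mathcal Z\subseteq\mathcal Z_\Lambda$. The matrix $I-A/4$ is nonnegative with row and column sums at most $1$, so its norm is at most $1$.

Let $r_0\perp\mathcal Z_\Lambda$. By (7), there are $p\in\mathcal P^1_{m(\mathcal Z)}$ and $z\in\mathcal Z$ with $\|p(A)r_0-z\|\le\|r_0\|/2$. Multiplying by $I-A/4$ shows that $m(\mathcal Z_\Lambda)\le m(\mathcal Z)+1\le2m(\mathcal Z)$. Now use Theorem 4.4 with $\delta=1/2$, together with (4) and $2a\ge\alpha$. ∎

These estimates also limit possible improvements of two inequalities in [17]. The first is $\|r_m^D\|\le\|r_m\|$, where $r_m$ is the undeflated residual [17, Theorem 5.1]. The second is [17, Theorem 5.7]:

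$$\|r_m^D\|\le\kappa_2(R_{22})\,\|r_0^D\|\min_{p\in\mathcal P_m^1}\ \max_{t\in\mathcal G\setminus\Lambda}|p(\lambda_t)|. \tag{16}$$

Here $R_{22}$ is the trailing triangular block in a QR factorization of the eigenvector matrix, with the deflated vectors placed first.

**Corollary 4.6** *Under the assumptions of Theorem 4.4, let $\mathcal Z=\mathcal Z_\Lambda$ and $\sigma=\sigma(\sqrt k)$.*

*(a) Suppose that $\sigma\ge C$ and that $r_0$ is supported in $\{i,j\le cMe^{-\eta\sqrt k}-m\}$. Then $\|r_m^D\|^2\ge(1-e^{-c\sigma})\|r_m\|^2$. The same holds for every nonsingular matrix $A-\beta I$, $\beta\in\mathbb C$.*

*(b) Any number that can replace $\kappa_2(R_{22})$ in (16), for all $m$ and $r_0$, is at least $e^{c\sigma}/7$.*

*Proof.* For (a), note that $a\ge\sigma$, so (14) applies. For $p\in\mathcal P_m^1$, the vector $p(A-\beta I)r_0$ is supported in the corner of (14). The projector $\Pi$ does not depend on $\beta$, so (7) gives the claim.

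For (b), the spectrum of $A$ lies in $[2\gamma^2,8]$. By the Chebyshev bound for an interval, the min-max term in (16) is at most $2e^{-\gamma m}$. Taking $m=m(\mathcal Z)-1$ shows that the number is at least $\frac14e^{\gamma(m(\mathcal Z)-1)}$. Finally, $\gamma\, m(\mathcal Z)\ge c\sigma$ by Theorem 4.4 and (4). ∎

## 5 Upper Bound on the Number of Iterations

We now show that Theorem 4.4 is attained, up to a constant, by the square index set $\Lambda_K=\{1,\dots,K\}^2$. Some of the available frequencies are used to cancel the exponential factor in the eigenvectors. The others act as they would for the Laplacian.

### 5.1 Cancelling the Exponential Factor

**Lemma 5.1** *There are absolute constants $0<s_0<1<s_1$ with the following property. Let $a\ge1$. Let either $s=s_0$ and $y_s=0$, or $s\ge s_1$ and $y_s=5s$. If $K_1\ge0$ is an integer with $se^{\eta K_1}\ge4a$, then there is a real cosine polynomial $g(x)=\sum_{j=0}^{K_1}g_j\cos(\pi jx)$ such that $\varphi(x)=e^{ax}g(x)$ satisfies, on $[0,1]$,*

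$$|\varphi|\le C,\qquad|\varphi'|\le Ca,\qquad\varphi(x)\ge\tfrac12\ \text{ whenever }ax\ge y_s. \tag{17}$$

*Proof.* Define the real, even function

$$G(y)=\frac1\pi\int_{\mathbb R}\frac{e^{\mathrm iy\xi-s\cosh(\pi\xi/2)}}{1+\xi^2}\,d\xi,$$

and put $E(y)=e^yG(y)$. We first prove that

$$|E|+|E'|\le C\ \text{ on }[0,\infty),\qquad E\ge\tfrac34\ \text{ on }[y_s,\infty). \tag{18}$$

For $0\le\operatorname{Im}\xi\le1$, we have $\operatorname{Re}\cosh(\pi\xi/2)\ge0$. We may therefore move the contours for $G$ and $G+G'$ to $\xi=\mathrm i+u$. With $\Theta(u)=yu-s\sinh(\pi u/2)$, this gives

$$E(y)=\frac1\pi\int_{\Gamma_-}\frac{e^{\mathrm i\Theta}\,du}{u(u+2\mathrm i)}=1+\frac1\pi\int_{\Gamma_+}\frac{e^{\mathrm i\Theta}\,du}{u(u+2\mathrm i)},\qquad E'(y)=\frac1\pi\int_{\mathbb R}\frac{e^{\mathrm i\Theta}\,du}{2-\mathrm iu}.$$

The last integral is improper. The contours $\Gamma_+$ and $\Gamma_-$ follow the real axis, except that they pass above and below $0$ on a semicircle of radius $\rho\le1$.

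On the real axis, $|\Theta'''|\ge s$. Van der Corput's lemma [15, Chapter VIII] therefore gives, for every interval $I$ and smooth amplitude $h$,

$$\Big|\int_Ie^{\mathrm i\Theta}h\,du\Big|\le Cs^{-1/3}\Big(\sup_I|h|+\int_I|h'|\Big).$$

Consequently, $|E'|\le Cs^{-1/3}$, and the straight parts of $\Gamma_\pm$ contribute $O(s^{-1/3}/\rho)$.

Let $s\ge1$, and take $\rho=s^{-1/3}$. On $|u|=\rho$, we have $\Theta(u)=(y-\pi s/2)u+O(1)$. So $e^{\mathrm i\Theta}$ is bounded on one of the two semicircles, which gives $|E|\le C$. For $y\ge5s$, take $\rho=1$ instead. On the upper semicircle, $\operatorname{Im}\sinh(\pi u/2)\le4\operatorname{Im}u$, and hence $\operatorname{Im}\Theta\ge s\operatorname{Im}u$. This semicircle contributes $O(1/s)$, so $|E-1|\le Cs^{-1/3}$. This proves (18) for $s\ge s_1$, if $s_1$ is large.

For small $s$, again take $\rho=1$, and let $y\ge0$. With $s=0$, the integral over $\Gamma_+$ vanishes by Cauchy's theorem. Subtracting it gives

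$$|E(y)-1|\le\frac1\pi\int_{\Gamma_+}\frac{|e^{-\mathrm is\sinh(\pi u/2)}-1|}{|u(u+2\mathrm i)|}\,|du|.$$

The right-hand side does not depend on $y$, and it tends to zero with $s$ by dominated convergence. This fixes $s_0$ and completes the proof of (18).

Now periodize $G$. By Poisson summation,

$$\widetilde g(x)\equiv\sum_{l\in\mathbb Z}G(a(x+2l))=\frac1a\sum_{j\in\mathbb Z}\frac{e^{-s\cosh(\eta j)}}{1+(\pi j/a)^2}\,e^{\mathrm i\pi jx}.$$

For $x\in[0,1]$, we have $|x+2l|\ge x$. From (18) and $a\ge1$, we obtain $|\widetilde g|+|\widetilde g'|/a\le Ce^{-ax}$. If $ax\ge y_s$, all terms of the first sum are positive, so $\widetilde g(x)\ge\frac34e^{-ax}$.

Let $g$ be the part of the Fourier series with $|j|\le K_1$. Both $|g-\widetilde g|$ and $|g'-\widetilde g'|/a$ are at most

$$\frac2a\sum_{l\ge1}\exp(-2ae^{\eta l})\le2e^{-2a}\sum_{l\ge1}e^{-\pi^2l}\le\tfrac14e^{-a}.$$

This gives (17). ∎

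### 5.2 A Poincaré Inequality with an Inflow Layer

For real $L\ge0$, let $|w|_L^2=\sum_{\min(i,j)\le L}|w(i,j)|^2$.

**Lemma 5.2** *Let $1\le K\le n$ be an integer. There is a number $L$ with $1\le L\le CM/\Phi(K)$ such that every $w\perp\mathcal Z_{\Lambda_K}$ satisfies*

$$\Big(\frac\gamma L+\frac1{L^2}\Big)\|w\|^2\le C\Big(\|\nabla w\|^2+\frac\gamma L|w|_L^2\Big). \tag{19}$$

*Proof.* Suppose that $g$ has degree at most $K_1<K$ and satisfies (17). Put

$$K_2=K-K_1,\qquad v(i,j)=\varphi(i/M)\,\varphi(j/M)\,w(i,j).$$

For $p\le K_2$, the function $g(x)\sin(\pi px)$ is a combination of $\sin(\pi x),\dots,\sin(\pi Kx)$. Hence $v\perp s_{pq}$ for $p,q\le K_2$. From (6) and (17),

$$\|v\|\le\frac M{K_2}\|\nabla v\|\le\frac{CM}{K_2}\|\nabla w\|+\frac{Ca}{K_2}\|w\|,\qquad \|w\|^2\le16\|v\|^2+|w|^2_{y_sM/a}.$$

Therefore there is an absolute constant $C_1\ge1$ such that $K_2\ge C_1a$ implies

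$$\|w\|^2\le C(M/K_2)^2\|\nabla w\|^2+2|w|^2_{y_sM/a}. \tag{20}$$

Write $\sigma=\sigma(K)$, and let $\sigma_*$ be a small absolute constant. We distinguish four cases.

1. *$K<C_1a$.* Then $\Phi(K)\le C$ by (4). Take $L=M$, for which (19) holds for all $w$ by (6).

2. *$K\ge C_1a$ and $a<1$.* The choice $g=1$ satisfies (17) with $y_s=0$. Take $K_2=K$ and $L=M/K$. Since $\gamma\le a/M\le1/L$, (20) gives (19). Also, $\Phi(K)\le6K$.

3. *$K\ge C_1a$, $a\ge1$, and $\sigma<\sigma_*$.* Use Lemma 5.1 with $s=s_0$ and $K_1=\lceil\eta^{-1}\log(4a/s_0)\rceil$. Then
$$K_2\ge\frac{2a}{\pi^2}\log\frac{s_0}{4\sigma}-1\ge\max\{C_1a,\ \Phi(K)/10\},$$
provided that $\sigma_*$ is small enough. Take $L=M/K_2$ and argue as in Case 2.

4. *$K\ge C_1a$, $a\ge1$, and $\sigma\ge\sigma_*$.* Take $K_2=\lceil C_1a\rceil$, and use Lemma 5.1 with $s=\max\{s_1,4\sigma e^{\eta K_2}\}\le C\sigma$. Let $L=5sM/a$, which is at most $CM/\Phi(K)$ by (4). Here $1/L\le1.1\gamma$ and $M/K_2\le1/\gamma$. Multiplying (20) by $\gamma/L$ gives (19). ∎

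### 5.3 The Field of Values in a Weighted Inner Product

Let $\mathcal Z=\mathcal Z_{\Lambda_K}$ with $K<n$, and let $L$ be given by Lemma 5.2. We use a weight that increases along the flow, a standard device for convection-diffusion equations [11]. Define

$$\chi(i,j)=3-e^{-i/L}-e^{-j/L},\qquad\langle x,y\rangle_\chi=\langle\chi x,y\rangle.$$

On $\{0,\dots,M\}^2$, we have $1\le\chi\le3$.

Write $(A^Hw)(x)=\sum_{y\sim x}c_{xy}(w(x)-w(y))$, where the sum is over the four neighbors of $x$. Here $c_{xy}=1+\gamma$ if $y-x$ is $(1,0)$ or $(0,1)$, and $c_{xy}=1-\gamma$ otherwise. The identity $2\operatorname{Re}[(u-v)\bar u]=|u-v|^2+|u|^2-|v|^2$ gives

$$2\operatorname{Re}\langle A^Hw,w\rangle_\chi=\sum_{x\in\mathbb Z^2}\sum_{y\sim x}\chi(x)c_{xy}|w(x)-w(y)|^2+\sum_{x\in\mathcal G}|w(x)|^2\Big[4\chi(x)-\sum_{y\sim x}c_{yx}\chi(y)\Big].$$

The first term is at least $2\|\nabla w\|^2$. At $x=(i,j)$, the bracket equals

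$$\big(e^{-i/L}+e^{-j/L}\big)\big(2\cosh(1/L)-2+2\gamma\sinh(1/L)\big).$$

Together with (19), this shows that, for $w\in\mathcal Z^\perp$,

$$\operatorname{Re}\langle A^Hw,w\rangle_\chi\ge\|\nabla w\|^2+\frac\gamma{eL}|w|_L^2\ge\frac cL\Big(\gamma+\frac1L\Big)\|w\|^2. \tag{21}$$

For the imaginary part, an edge $\{x,y\}$ contributes

$$-\big(\chi(x)c_{xy}-\chi(y)c_{yx}\big)\operatorname{Im}\big[(w(y)-w(x))\overline{w(x)}\big].$$

The first factor is $O(\gamma+1/L)$, so

$$|\operatorname{Im}\langle A^Hw,w\rangle_\chi|\le C\Big(\gamma+\frac1L\Big)\|\nabla w\|\,\|w\|. \tag{22}$$

The subspace $\mathcal Z^\perp$ is $A^H$-invariant. By (21), (22), and $\|A\|\le8$, Lemma 3.3 applies to the restriction of $A^H$ to $\mathcal Z^\perp$ in the weighted inner product, with

$$\nu=C(\gamma+1/L),\qquad\mu=c(\gamma+1/L)/L.$$

Returning to the Euclidean norm, we obtain a real $p\in\mathcal P_m^1$ with

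$$\|Pp(A)\|=\|p(A^H)P\|\le5\sqrt3\,e^{-cm/L}.$$

Since $Pp(A)=Pp(A)P$, it follows that $m(\mathcal Z)\le CL\le Cn/\Phi(K)$. Finally, $\Phi(K+1)\le C\Phi(K)$ by (4) and the bound on $\Phi'$. We have obtained the following theorem.

**Theorem 5.3** *Let Assumption 2.1 hold, and let $1\le k<N$. For $K=\lfloor\sqrt k\rfloor$, we have $m(\mathcal Z_{\Lambda_K})\le Cn/\Phi(\sqrt k)$, with an absolute constant $C$. Consequently, if $k\le(1-\delta)N$, then*

$$\frac{cn}{\Phi(\sqrt k)}\le\min_{|\Lambda|\le k}m(\mathcal Z_\Lambda)\le\frac{Cn}{\Phi(\sqrt k)}.$$

**Remark 5.4** For $\mathcal Z=\{0\}$, the same argument applies with $L=M$, and Lemma 3.2 applies with $Q=\mathcal G$. So undeflated GMRES has a count of order $n$. The table in Section 1 follows from (4), (5), and $\Phi(K)\ge\pi^2K/2-a\log a$.

## 6 Other Choices of Deflation Vectors

### 6.1 Eigenvectors of the Smallest Eigenvalues

Call $\Lambda$ a *lower set* if it contains, with each $(p,q)$, all $(p',q')\in\mathcal G$ such that $p'\le p$ and $q'\le q$. For such a set, the order of the iteration count depends only on the largest square that it contains.

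**Theorem 6.1** *Let Assumption 2.1 hold. Let $\Lambda$ be a nonempty lower set, and let $K$ be the largest integer with $(K,K)\in\Lambda$. If $K^2\le(1-\delta)N$, then*

$$cn/\Phi(K)\le m(\mathcal Z_\Lambda)\le Cn/\Phi(K).$$

*Proof.* The upper bound follows from $\Lambda_K\subseteq\Lambda$, Remark 3.1, and Theorem 5.3.

Let $\Pi_1$ be the orthogonal projector in $\mathbb C^n$ onto the span of the vectors $e^{ai/M}\sin(\pi pi/M)$, $p\le K$, and let $\omega_1$ be its diagonal. The projector onto $\mathcal Z_{\Lambda_K}$ is $\Pi_1\otimes\Pi_1$. Corollary 4.3, applied to $\Lambda_K$, therefore gives $\sum_{i\le L}\omega_1(i)\le D/4$. So $\omega_1$ has sum at most $1/4$ on some interval $J$ of $\lfloor L/D\rfloor$ points.

Every $(p,q)\in\Lambda$ has $p\le K$ or $q\le K$. Hence the projector onto $\mathcal Z_\Lambda$ satisfies

$$\Pi\preceq I-(I-\Pi_1)\otimes(I-\Pi_1)\preceq\Pi_1\otimes I+I\otimes\Pi_1.$$

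Thus $\|\Pi x\|^2\le\frac12\|x\|^2$ for $x$ supported in $J\times J$, and (15) follows as before. ∎

The eigenvalues $\lambda_{pq}$ increase strictly in both indices, so the $k$ smallest correspond to a lower set. They are ordered in the same way as the left-hand side of (6). If $k\to\infty$ and $k/N\to0$, this set is asymptotically a quarter disk of area $k$. Its largest square has side

$$K=\big(\sqrt{2/\pi}+o(1)\big)\sqrt k.$$

Hence a square with about $2k/\pi$ vectors achieves the same order of iteration count.

For equal numbers of vectors, the loss can be unbounded. Let $\alpha\to\infty$ with $\alpha\log\alpha=o(n)$, and take $k=\lceil(\eta^{-1}\log a)^2\rceil$. By Theorems 5.3 and 6.1, deflating the $k$ smallest eigenvalues requires

$$\alpha^{1-\sqrt{2/\pi}+o(1)}=\alpha^{0.202\ldots+o(1)}$$

times as many iterations as the best modal choice.

### 6.2 Eigenvectors of the Laplacian

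The lower bounds of Section 4 depend on invariance, and not merely on the dimension of the subspace. To see this, let $\mathcal Y_K=\operatorname{span}\{s_{pq}:p,q\le K\}$. The following estimate is a routine coarse-space argument, included for comparison.

**Proposition 6.2** *Let Assumption 2.1 hold, and let $1\le K<n$. For the deflation subspace $\mathcal Y_K$,*

$$m(\mathcal Y_K)\le Cn\Big(\frac1K+\frac\alpha{K^2}\Big)\qquad\text{and}\qquad\|P\|\le1+\tfrac32\alpha.$$

*Proof.* Write $A=H+S$. The skew-symmetric part satisfies $\|Sx\|\le3\gamma\|\nabla x\|$. The range of $P$ is $\mathcal Y_K^\perp$, and both $\mathcal Y_K$ and $\mathcal Y_K^\perp$ are $H$-invariant.

For a unit vector $x\in\mathcal Y_K^\perp$, we have $PAx=A(x+y)$ with some $y\in\mathcal Y_K$. Therefore

$$\xi\equiv\langle PAx,x\rangle=\langle A(x+y),x+y\rangle=\langle Hx,x\rangle+\langle S(x+y),x\rangle.$$

The middle expression and (6) give

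$$\operatorname{Re}\xi=\|\nabla(x+y)\|^2\ge\|\nabla x\|^2\ge(K/M)^2.$$

The last expression gives $|\operatorname{Im}\xi|\le3\gamma\sqrt{\operatorname{Re}\xi}$ and $\operatorname{Re}\xi\le8+3\gamma\sqrt{\operatorname{Re}\xi}$. In particular, $\operatorname{Re}\xi\le16$. Lemma 3.3, with $\mu=(K/M)^2$ and $\nu=3\gamma+K/M$, proves the first claim.

For the second, write $Pr=r-Ay$ with $y\in\mathcal Y_K$. Then $Pr=(I-\Pi)(r-Sy)$, and

$$\|\nabla y\|^2=\operatorname{Re}\langle r,y\rangle\le M\|r\|\,\|\nabla y\|.$$

Hence $\|Sy\|\le3\gamma M\|r\|=\frac32\alpha\|r\|$. ∎

Take $\alpha\ge1$ and $K=\lceil\alpha\rceil$, with $K^2\le N/12$. Then $m(\mathcal Y_K)\le Cn/\alpha$. By Theorem 4.5, every invariant subspace of the same dimension needs at least $cn$ iterations. The projector for $\mathcal Y_K$ is oblique, so one may prefer to measure its residuals against $\|r_0\|$ rather than $\|Pr_0\|$. By Remark 3.1, this costs only a factor $O(\log(2+\alpha))$.

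## 7 Conclusions

For the convection-diffusion matrix of [17], without reaction term and with $0<\alpha\le n+1$, the best choice of $k\le(1-\delta)N$ separable eigenvectors gives a worst-case iteration count of order $n/\Phi(\sqrt k)$. A square set of mode indices attains this order. The usual choice of the smallest eigenvalues can miss it by a power of $\alpha$. Among invariant subspaces of dimension at most $N/12$, none of dimension $O(\alpha^2)$ improves the order of undeflated GMRES, although a simple non-invariant subspace of dimension about $\alpha^2$ gains a factor of order $\alpha$.

The results concern the worst initial residual, and the constants have not been optimized. They are consistent with the declining benefit observed in [17], but they do not predict the individual counts reported there. For invariant subspaces that are not modal, our lower bound has $6k$ in place of $k$. Whether this factor can be removed remains open.
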